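# Online learning of halfspaces with small cuts on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online node classification when the labelling is a halfspace and, at the same time, has a small cut-size Φ. Without convexity, the worst-case number of mistakes on graphs of diameter $d$ is of order $\Phi\log d$. We show that for geodesic halfspaces of unweighted graphs it is $\log_2 d+(2+o(1))\sqrt{\Phi}$. Both leading constants are optimal. The bound is achieved in polynomial time and without knowledge of Φ, although finding a consistent halfspace is NP-hard. It fails if only one class is convex or if the edges are weighted. For weighted graphs, and for every graph convexity with efficiently computable hulls, we give a second polynomial-time algorithm with $\mathcal O(\sqrt\Phi\log n)$ mistakes on $n$ vertices. Finally, we list all geodesic halfspaces of an unweighted graph up to a given cut-size in time subexponential in that cut-size.

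**Keywords:** mistake bounds · graph halfspaces · cut-size.

## 1 Introduction

We ask how many mistakes an online learner has to make on a graph if both classes are convex and few edges run between them. The number Φ of such edges is the classical complexity measure in online learning on graphs [9,8,3,4]. It yields $\mathcal O(\Phi\log d)$ mistakes on graphs of diameter $d$. Thiessen and Gärtner [15] proposed convexity as an alternative. They describe the two assumptions as orthogonal and combine them into the bound $\mathcal O(\min\{|\mathcal S|,\Phi\}\log d)$, where $\mathcal S$ is a shortest path cover.

We show that convexity changes the dependence on the cut-size itself. For geodesic halfspaces of any unweighted graph, our algorithm makes at most

$$\log d+2\sqrt\Phi+\mathcal O\big(\Phi^{1/3}\log^2(2\Phi)\big)$$

mistakes, where log is the base 2 logarithm. A chain of cliques forces $\log d+2\sqrt\Phi-3$ mistakes. To our knowledge, no earlier bound for halfspaces of general graphs is sublinear in Φ.

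Later work on learning graph halfspaces has focused on parameters of the whole graph, which can be arbitrarily large even if $\Phi=1$. Sokolov et al. [14] achieve $\mathcal O(h^4\log n)$ mistakes in the easier self-directed model, where $h$ is the Hadwiger number. Bressan et al. [2,1] treat the more restrictive monophonic halfspaces in terms of the clique number and the VC dimension.

We borrow several ideas. Guessing a cut edge on a shortest path and propagating its consequences is part of Chepoi's method for halfspace separation [6]. Our merging rule is a form of the equality constraints used with this method in [1] and by Nair [12]. Running Winnow on rays is due to Bressan et al. [2]. Fomin et al. [7] obtained a square root in the exponent when counting small cuts in graphs that are close to a union of few cliques. Our main new ingredient is Lemma 3, which makes a similar count possible in every unweighted graph.

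## 2 Background

Throughout, $G=(V,E)$ is a simple connected graph with $n$ vertices and $m\ge1$ edges.

### 2.1 Online learning

We use the realisable mistake-bound model [10]. The learner knows $G$ but not the labelling $y:V\to\{-1,+1\}$. In each round an opponent presents a vertex, the learner predicts its label, and the label is revealed. A *cut edge* is an edge whose endpoints have different labels, and the *cut-size* $\Phi(y)$ counts these edges.

### 2.2 Convexity spaces

We follow the notation of [15]; see also [16]. A *graph convexity space* is an intersection-closed family of *convex* subsets of $V$ that contains $\emptyset$ and $V$ and whose members induce connected subgraphs. The *hull* $\sigma(A)$ is the smallest convex superset of $A$, and the *ray* $a/b$ is $\{x\mid a\in\sigma(\{b,x\})\}$. We call a labelling a *halfspace* if both of its classes are convex.

Let $d(a,b)$ be the shortest path distance and $I(a,b)$ the set of vertices on shortest $a$-$b$ paths. A set is *geodesically* convex if it contains $I(a,b)$ for any two of its vertices $a,b$. The *diameter* $d(G)$ is the largest number of edges on a shortest path, also for weighted graphs.

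For integers $a,b\ge 0$ we will use the standard inequality

$$\binom{a+b}{a}\le 2^{2\sqrt{ab}}. \tag{1}$$

It follows from the entropy bound for binomial coefficients, as the binary entropy of $p$ is at most $2\sqrt{p(1-p)}$; see also [7].

## 3 Learning geodesic halfspaces

In Sections 3.1 to 3.3 the graph is unweighted and halfspaces are geodesic. We first assume that one cut edge is known and show that uncertain labels produce many further cut edges. We turn this into probabilities for the labels and then combine the candidates for the known edge by a weighted vote. Table 1 summarises the results.

**Table 1:** Worst-case mistake bounds. All upper bounds are achieved in polynomial time.

| labelling | upper bound | lower bound |
|---|---|---|
| geodesic halfspace, unweighted | $\log d+(2+o(1))\sqrt\Phi$ (Thm. 5) | $\log d+2\sqrt\Phi-3$ (Prop. 6) |
| one convex class | $\mathcal O(\Phi\log d)$ [3,15] | $\Omega(\Phi\log d)$ (Prop. 7) |
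| geodesic halfspace, weighted | $\mathcal O(\Phi\log d)$ [3,15] | $\Omega(\Phi\log d)$ for $d\ge 4\Phi^2$ (Prop. 8) |
| halfspace, any graph convexity with efficient hulls | $\mathcal O(\sqrt\Phi\log n)$ (Thm. 10) | $\Omega(\sqrt\Phi+\log n)$ (Prop. 6) |

### 3.1 Propagating labels

We record which labels are known and which are known to be equal.

**Definition 1 (State).** *A* state $\pi$ *is a partition of $V$ with two* marked *blocks $V_{+1}(\pi)$ and $V_{-1}(\pi)$ that are joined by an edge. The other blocks and their vertices are* free*, and $N(\pi)$ is the number of free blocks. A halfspace* fits $\pi$ *if it is constant on each block and equals $s$ on $V_s(\pi)$ for both signs $s$. The state is* closed *if $q$ and $z$ lie in the same block whenever*

$$q\in I(z,a)\cap I(z,b)\quad\text{for some } a\in V_{+1}(\pi),\ b\in V_{-1}(\pi). \tag{2}$$

To *close* a state, we repeatedly merge the blocks of vertices $q,z$ satisfying (2), keeping the marks. This takes polynomial time. If the two marked blocks would be merged, the result is the symbol $\bot$, and we set $N(\bot)=0$.

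A halfspace $y$ that fits a state also fits its closure, which is then not $\bot$. Indeed, in (2) the vertex $z$ has the label of $a$ or of $b$, so convexity gives $y(q)=y(z)$.

For an oriented edge $e=(u,v)$, let $\pi_e$ be the closure of the partition into singletons with $V_{+1}=\{u\}$ and $V_{-1}=\{v\}$. For a closed state $\pi$, a free vertex $x$, and a sign $s$, we obtain $\pi^{x,s}$ by merging the block of $x$ with $V_s(\pi)$ and closing. Note that $N(\pi^{x,s})<N(\pi)$.

The next lemma resembles [12, Propositions 10 and 11], but needs no condition on the graph.

**Lemma 2.** *Let $\pi$ be closed and let $ab$ be an edge with $a\in V_s(\pi)$ and $b\in V_{-s}(\pi)$. Every free block contains a vertex $z$ that has a neighbour in $V_s(\pi)\cap I(z,a)$ and a neighbour in $V_{-s}(\pi)\cap I(z,b)$.*

*Proof.* If $d(w,a)<d(w,b)$, then $a\in I(w,a)\cap I(w,b)$ because $G$ is unweighted. Hence $w\in V_s(\pi)$ by (2). By symmetry, every free vertex is equidistant from $a$ and $b$.

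In a free block $Z$, choose $z$ minimising this common distance $D\ge1$. Let $a'$ be a neighbour of $z$ with $d(a',a)=D-1$. If $d(a',b)=D-1$, then (2) gives $a'\in Z$, contradicting the choice of $z$. Thus $d(a',b)\ge D$, and so $a'\in V_s(\pi)$. The same argument applies to $b$. □

For any halfspace $y$ that fits $\pi$, each free block therefore has a cut edge to a marked block. As $ab$ is a further cut edge,

$$N(\pi)\le\Phi(y)-1. \tag{3}$$

In a clique, a newly labelled vertex has an edge to every remaining vertex. The following lemma shows that a general graph behaves in the same way, unless the *opposite* label would have removed many free blocks.

**Lemma 3.** *Let $\pi$ be closed, $x$ a free vertex, and $s$ a sign with $\pi'=\pi^{x,s}\neq\bot$. All but at most $N(\pi)-N(\pi^{x,-s})$ free blocks of $\pi'$ have a neighbour in $V_s(\pi')\setminus V_s(\pi)$.*

*Proof.* Let $\pi''=\pi^{x,-s}$. We may assume $\pi''\ne\bot$, as otherwise the claim is trivial. By Lemma 2, the block of $x$ in $\pi$ contains a vertex $x_0$ adjacent to some $b\in V_{-s}(\pi)$. Now apply Lemma 2 to $\pi'$ and the edge $x_0b$. Every free block $Z$ of $\pi'$ contains a vertex $z$ with a neighbour $w\in V_s(\pi')\cap I(z,x_0)$.

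Suppose that $w\in V_s(\pi)$. Then $w\in V_s(\pi'')$ and $x_0\in V_{-s}(\pi'')$. Since $w\in I(z,w)\cap I(z,x_0)$, rule (2) gives $z\in V_s(\pi'')$. So $Z$ contains a free block of $\pi$ that becomes part of a marked block of $\pi''$. At most $N(\pi)-N(\pi'')$ free blocks of $\pi$ do so, and different sets $Z$ contain different ones. □

### 3.2 Learning with a known cut edge

For each oriented edge $e$ with $\pi_e\ne\bot$ we define an *expert*. It stores a closed state $\pi$, initially $\pi_e$. For each *level* $j\ge 0$ it also stores two counters $k_{j,+1}$ and $k_{j,-1}$, initially zero. Given a vertex $x$, it assigns probabilities $p(+1)$ and $p(-1)$ summing to one. With $N=N(\pi)$, the first applicable rule is used.

1. If $x\in V_s(\pi)$, set $p(s)=1$.
2. If some sign $s$ satisfies $N(\pi^{x,s})<N-N^{2/3}$, choose one such sign and set $p(s)=1/(N+1)$.
3. Otherwise the round is *steady* and has level $j=\lfloor\log N\rfloor$. Use Laplace's rule (see [5]):
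$$p(s)=\frac{k_{j,s}+1}{k_{j,+1}+k_{j,-1}+2}.$$

When the label $s$ is revealed, the expert increments $k_{j,s}$ if the round was steady, and it replaces $\pi$ by $\pi^{x,s}$ if $x$ was free. It is discarded if its state becomes $\bot$.

**Lemma 4.** *There is a constant $C>0$ such that the following holds for*

$$f(c)=2\sqrt c+C\,c^{1/3}\log^2(2c).$$

*Let $y$ be a halfspace and $e=(u,v)$ an edge with $y(u)=+1$ and $y(v)=-1$. On any sequence of vertices labelled by $y$, the expert of $e$ is never discarded, and the product of the probabilities it assigns to the true labels is at least $2^{-f(\Phi(y))}$.*

*Proof.* Write $\Phi=\Phi(y)$. The halfspace $y$ fits every state of the expert, so the expert is never discarded. Define the *loss* of a round as $-\log p(y(x))$. Only rounds with a free vertex have positive loss. Their values of $N$ strictly decrease and lie in $\{1,\dots,\Phi-1\}$ by (3).

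*Rounds under rule 2.* If the true label is the chosen sign, the loss is at most $\log\Phi$. In this case $N^{1/3}$ drops by at least $1/3$, by concavity, so there are at most $3\Phi^{1/3}$ such rounds. The probabilities in the other rounds under rule 2 have product at least $\prod_{N=1}^{\Phi-1}N/(N+1)=1/\Phi$. The total loss under rule 2 is thus at most

$$(3\Phi^{1/3}+1)\log\Phi. \tag{4}$$

*Steady rounds.* Let $a_j$ and $b_j$ count the positive and the negative steady rounds of level $j$. Their probabilities have product $a_j!\,b_j!/(a_j+b_j+1)!$. At most $\log(2\Phi)$ levels occur and $a_j+b_j+1\le\Phi$. The total loss of the steady rounds is therefore at most

$$\log^2(2\Phi)+\sum_j\log\binom{a_j+b_j}{a_j}. \tag{5}$$

We bound the sum by counting cut edges. For a steady round $t$ with label $s$, let $N_t$ be the number of free blocks before the round, and let $D_t$ be the set of vertices added to $V_s$ in it. Let $F_t$ be the set of cut edges between $D_t$ and the vertices still free after the round. For an edge of $F_t$, round $t$ is the first in which one of its endpoints stops being free. Hence the sets $F_t$ are disjoint and

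$$\sum_t|F_t|\le\Phi. \tag{6}$$

Every later free block contains a free block of the state right after round $t$. As the round is steady, Lemma 3 gives the following.

(∗) *Among any pairwise disjoint sets, each of which is a free block at some time after round $t$, at most $N_t^{2/3}$ have no neighbour in $D_t$.*

Let $R$ be the smallest power of two with $R\ge2^{10}\sqrt\Phi\log(2\Phi)$. Call level $j$ *high* if $2^j\ge R$, and *low* otherwise.

*High levels.* On a high level $j$, form $\min\{a_j,b_j\}$ disjoint pairs $t<t'$ of steady rounds with opposite labels. Let $B=2^j$, so that $B\le N_{t'}<N_t<2B$. As round $t'$ is steady, at least $B-(2B)^{2/3}$ blocks are free right after it. By (∗) and $B\ge2^{10}$, at least

$$B-3(2B)^{2/3}\ge B/2$$

of them have neighbours in both $D_t$ and $D_{t'}$. The labelling is constant on each such block, while $D_t$ and $D_{t'}$ have opposite labels. So each such block contributes its own edge to $F_t\cup F_{t'}$, and $|F_t|+|F_{t'}|\ge R/2$.

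Let $\mu$ be the total number of pairs on all high levels. These levels contribute at most $\mu\log\Phi$ to the sum in (5). By (6), the sets $F_t$ on low levels have total size at most

$$\Phi'=\Phi-\mu R/2\ge0.$$

*Low levels.* Let $a$ and $b$ count all positive and all negative steady rounds on low levels, and let $\Delta=\lceil R^{2/3}\rceil$. For such a round $t$, let $o_t$ be the number of later steady rounds with the opposite label. These rounds are also on low levels, so $\sum_t o_t=ab$.

The free blocks containing the vertices presented in these $o_t$ rounds are pairwise disjoint, and their label is opposite to that of $D_t$. By (∗) we get $|F_t|\ge o_t-\Delta$. Summing gives $ab-(a+b)\Delta\le\Phi'$, that is,

$$(a-\Delta)(b-\Delta)\le\Phi'+\Delta^2. \tag{7}$$

The product of the binomial coefficients of the low levels is at most $\binom{a+b}{a}$. If $a,b\ge\Delta$, then $a+b\le\Phi$ gives

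$$\binom{a+b}{a}\le\Phi^{2\Delta}\binom{a+b-2\Delta}{a-\Delta}.$$

By (1) and (7), it follows that

$$\log\binom{a+b}{a}\le2\sqrt{\Phi'}+2\Delta\log(2\Phi). \tag{8}$$

If $\min\{a,b\}<\Delta$, then $\binom{a+b}{a}\le\Phi^\Delta$, and (8) holds as well.

*Summing up.* By concavity and the choice of $R$,

$$2\sqrt{\Phi'}\le2\sqrt\Phi-\frac{\mu R}{2\sqrt\Phi}\le2\sqrt\Phi-\mu\log\Phi.$$

The last term cancels the contribution of the high levels. The sum in (5) is thus at most $2\sqrt\Phi+2\Delta\log(2\Phi)$. Since $\Delta=\mathcal O(\Phi^{1/3}\log(2\Phi))$, adding (4) and (5) proves the lemma. □

### 3.3 An efficient algorithm for all unweighted graphs

As soon as both labels have been seen, one of at most $d(G)$ edges is known to be cut. We combine their experts by a weighted version of Halving [10,11].

**Algorithm 1:** Cut-based online halfspace learning

*Input:* unweighted graph $G$

1. Predict $+1$ on the first vertex. Then predict the label of that vertex until the other label appears.
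2. Compute a shortest path from a vertex known to be positive to a vertex known to be negative, and orient its edges in this direction.
3. For each edge $e$ of the path with $\pi_e\ne\bot$, start the expert of $e$ with weight $w_e=1$.
4. For each further vertex $x$:
   - obtain the probabilities $p_e$ of all remaining experts;
   - predict a sign $s$ that maximises $\sum_e w_e\,p_e(s)$;
   - on receiving $y(x)$, multiply each $w_e$ by $p_e(y(x))$ and update the experts.

**Theorem 5.** *Let $G$ be a connected unweighted graph. Algorithm 1 is deterministic and runs in polynomial time per round. On a geodesic halfspace with cut-size $\Phi\ge1$ it makes at most*

$$\log d(G)+2\sqrt\Phi+\mathcal O\big(\Phi^{1/3}\log^2(2\Phi)\big)$$

*mistakes. On a constant labelling it makes at most one.*

*Proof.* Step 1 makes at most two mistakes, and at most one if the labelling is constant. The total weight starts at no more than $d(G)$, never increases, and is at least halved by each mistake in step 4. Some edge of the path leads from a positive to a negative vertex. By Lemma 4, its weight stays at least $2^{-f(\Phi)}$. Hence step 4 makes at most $\log d(G)+f(\Phi)$ mistakes.

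In each round, each expert computes at most two closures. Apart from factors 0 and 1, its weight is a product of at most $n$ fractions with numerators and denominators in $\mathcal O(n)$. So exact arithmetic takes polynomial time. □

The algorithm never tests whether some halfspace fits a state. In this way it avoids the NP-hard problem of finding a consistent halfspace [13].

### 3.4 Lower bounds

We first show that both leading terms of Theorem 5 are needed on the same graph.

**Proposition 6.** *For all integers $c,d\ge1$ there is an unweighted graph of diameter $d$ on which every deterministic learner makes at least $\lfloor\log d\rfloor+\lfloor2\sqrt c\rfloor-1$ mistakes for some geodesic halfspace with cut-size at most $c$.*

*Proof.* Let $k=\lfloor2\sqrt c\rfloor$. Take a path $v_0,\dots,v_d$ and extend each edge to a $k$-clique by adding $k-2$ private vertices. Choose an index $i$ and a sign $s$. Give label $s$ to $v_{i-1}$ and all earlier cliques, and label $-s$ to $v_i$ and all later cliques. Label the private vertices of the $i$-th clique arbitrarily.

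A shortest path uses at most one edge of that clique, hence at most one cut edge. So the labelling is a halfspace, and its cut-size is at most $k^2/4\le c$. The opponent forces one mistake on $v_0$, then $\lfloor\log d\rfloor$ mistakes by a binary search for $i$, and finally $k-2$ mistakes on the private vertices. □

The square root requires both classes to be convex.

**Proposition 7.** *For all integers $c,\ell\ge1$ there is a tree of diameter at most $2\ell$ on which every deterministic learner makes at least $c\lfloor\log(\ell+1)\rfloor$ mistakes for some convex positive class with cut-size at most $c$.*

*Proof.* Join $c$ paths with $\ell$ edges at a common endpoint. Every subtree containing this endpoint is convex and has at most $c$ cut edges. The opponent runs a separate binary search on each path. □

With edge weights, the bound $\mathcal O(\Phi\log d(G))$ is tight even for halfspaces, as the case $\ell\ge c$ of the next proposition shows.

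**Proposition 8.** *For all integers $c\ge1$ and $\ell\ge2$ there is an edge-weighted outerplanar graph with $d(G)\le2c\ell$ on which every deterministic learner makes at least $\lfloor c\log\ell\rfloor$ mistakes for some geodesic halfspace with cut-size $c$.*

*Proof.* Take the vertices $0,\dots,\ell^c$. For $0\le j<c$, join consecutive multiples of $\ell^j$ by an edge of weight $\ell^j+\ell^{-c}$. Drawn as arcs above a line, no two edges cross, so the graph is outerplanar.

For $p<q$, the path $p,p+1,\dots,q$ has weight at most $q-p+1$, while any path from $p$ to $q$ that is not increasing has weight more than $q-p+2$. The shortest paths are therefore the increasing paths with the fewest edges. The maximal edges inside the interval $[p,q]$ form an increasing path with at most $2\ell$ edges for each $j$. Hence $d(G)\le2c\ell$.

As shortest paths are monotone, each of the $\ell^c$ sets $\{0,\dots,i\}$ with $i<\ell^c$ is the positive class of a halfspace. It cuts exactly one edge for each $j$. A binary search for $i$ gives the bound. □

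For $\ell=2$ this also shows that the tree-based bound of [15, Theorem 10], which is $\mathcal O(\log d(G))$ on outerplanar graphs, cannot be extended to weighted graphs.

## 4 Learning halfspaces of general graph convexities

The square root does survive in weighted graphs if we allow a factor of $\log n$. In fact, it only needs convex sets to be connected.

Fix a graph convexity space. For an oriented edge $e=(u,v)$, start with $P_e=\{u\}$ and $Q_e=\{v\}$. For all $a\in P_e$ and $b\in Q_e$, add $a/b$ to $P_e$ and $b/a$ to $Q_e$, and repeat until nothing changes. This is a variant of the shadow closure of [6].

Let $H$ be the positive class of a halfspace, and let $F$ be its set of cut edges, oriented away from $H$. If $a\in H$ and $b\notin H$, convexity gives $a/b\subseteq H$ and $b/a\subseteq V\setminus H$. Thus $P_e\subseteq H$ and $Q_e\subseteq V\setminus H$ for all $e\in F$.

**Lemma 9.** *The sets $P_e\times Q_e$ with $e\in F$ cover $H\times(V\setminus H)$.*

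*Proof.* Let $p\in H$ and $q\notin H$. We use induction on the size of $K=\sigma(\{p,q\})$. As $K$ is connected, it contains an edge $e=(u,v)\in F$. Since $p\in u/q$, any product that covers $(u,q)$ also covers $(p,q)$.

If $\sigma(\{u,q\})$ is a proper subset of $K$, then $(u,q)$ is covered by induction. Otherwise $v\in\sigma(\{u,q\})$, so $q\in v/u$ and $(u,q)\in P_e\times Q_e$. □

**Theorem 10.** *For every graph convexity space there is a deterministic learner that makes at most $4\sqrt\Phi\log(4m)+3$ mistakes on each halfspace with cut-size $\Phi$. It runs in polynomial time given the hulls of all pairs of vertices.*

*Proof.* Let $\tau_+$ be the minimum of $\sum_{e\in F}\lambda_e$ over all $\lambda\in\mathbb R^F_{\ge0}$ with $\sum_{e\in F:\,x\in P_e}\lambda_e\ge1$ for every $x\in H$. Define $\tau_-$ in the same way for $V\setminus H$ and the sets $Q_e$. We claim that $\min\{\tau_+,\tau_-\}\le\sqrt\Phi$.

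This is clear if a class is empty. Otherwise both values are finite by Lemma 9. Linear programming duality gives measures $\alpha$ on $H$ and $\beta$ on $V\setminus H$, of total masses $\tau_+$ and $\tau_-$, with $\alpha(P_e)\le1$ and $\beta(Q_e)\le1$ for all $e\in F$. The claim follows, since Lemma 9 gives

$$\tau_+\tau_-\le\sum_{e\in F}\alpha(P_e)\,\beta(Q_e)\le\Phi.$$

Now run Winnow [10] on the sets $P_e$. Each of the $2m$ oriented edges starts with weight $w_e=1/(2m)$. Predict $+1$ on $x$ if and only if the edges with $x\in P_e$ have total weight at least one. Double their weights after a false negative, and set them to zero after a false positive.

All weights stay below 2, and those in $F$ never decrease. For an optimal $\lambda$, the quantity $\sum_{e\in F}\lambda_e\log(2mw_e)$ starts at zero and grows by at least one with each false negative. So there are at most $\tau_+\log(4m)$ false negatives. The total weight starts at one, grows by less than one with a false negative, and drops by at least one with a false positive. Altogether there are at most $2\tau_+\log(4m)+1$ mistakes.

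A second copy, with the sets $Q_e$ and the signs reversed, makes at most $2\tau_-\log(4m)+1$ mistakes. We use and update one copy at a time and switch after every mistake. The total number of mistakes is then at most twice the smaller of the two bounds, plus one. □

By Proposition 6, this is optimal up to a factor of $\mathcal O(\log n)$.

## 5 Discussion

We turn to consequences for the version space and to the relation with earlier cut-based bounds.

**Listing halfspaces with small cuts.** Lemma 4 is also a counting statement.

**Corollary 11.** *Let $(u,v)$ be an edge of a connected unweighted graph and let $c\ge1$. At most $2^{f(c)}=2^{(2+o(1))\sqrt c}$ geodesic halfspaces satisfy $y(u)=+1$, $y(v)=-1$, and $\Phi(y)\le c$. They can be listed in time $2^{f(c)}n^{\mathcal O(1)}$.*

*Proof.* If $\pi_{(u,v)}=\bot$, there are none. Otherwise present the vertices to the expert of $(u,v)$ in a fixed order. Give each label sequence the product of its probabilities, or zero if the expert is discarded. For each length these values sum to at most one, so at most $2^{f(c)}$ sequences have value at least $2^{-f(c)}$. By Lemma 4, they include the prefixes of all the required halfspaces. Generate them length by length and test the complete sequences. □

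The constant 2 is optimal, as the clique on $\lfloor2\sqrt c\rfloor$ vertices shows.

**Agnostic online learning.** Every non-constant labelling cuts an edge of a fixed spanning tree. So an unweighted graph has at most $2n\cdot2^{f(c)}$ geodesic halfspaces with cut-size at most $c$. Exact Halving and empirical risk minimisation over this class therefore take time $2^{(2+o(1))\sqrt c}n^{\mathcal O(1)}$. With the same time per round, exponential weights [5] achieves expected regret $\mathcal O\big(\sqrt{T(\sqrt c+\log n)}\big)$ over $T$ rounds. These runtimes are polynomial for $c=\mathcal O(\log^2n)$.

### 5.1 Comparison to cut-based learning

The bounds of [9,8,3] are linear in the cut-size in the worst case, which is unavoidable for arbitrary labellings by Proposition 7. Cesa-Bianchi et al. [4] replace Φ by the total effective resistance of the cut edges. In dense graphs this quantity can be much smaller than Φ, so their bound and ours are incomparable in general. In graphs of bounded degree, however, it is still $\Omega(\Phi)$. Our bounds require a halfspace but no density assumption.

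## 6 Conclusion

We have determined the worst-case mistake bound for geodesic halfspaces of unweighted graphs in terms of cut-size and diameter, up to a lower-order term in the cut-size. It is $\log d+(2+o(1))\sqrt\Phi$, and a polynomial-time algorithm achieves it. For general graph convexity spaces we have shown that the dependence on the cut-size is still a square root. There, a gap remains between $\Omega(\sqrt\Phi+\log n)$ and $\mathcal O(\sqrt\Phi\log n)$. We leave this gap open, together with the exact lower-order term in Theorem 5 and the case of more than two convex classes.
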